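# Memory Classifiers under Corruption: Tight Uniform Bounds for Affine Local Classifiers in the ℓ₁, ℓ₂ and ℓ∞ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory classifier sends each input to the most similar of $q$ stored datapoints and applies a local classifier attached to that point. The architecture was designed for robustness, but its generalization bound covers only uncorrupted inputs. We study what such a bound must cost when inputs are corrupted adversarially within a norm ball.

We consider Euclidean routing in $\mathbb R^d$, worst-case fixed memories and affine local classifiers, with $q\ge9$ and $d\ge 6$. The clean VC dimension is at most $q(d+1)$. We prove that the VC dimension of the robust loss is $\Theta\big(qd\log\binom{q+d}{d}\big)$ for $\ell_1$ and $\ell_\infty$ corruptions. For $\ell_2$ it is $\Theta\big(qd\log q+qs^2\log(2q/s)\big)$, where $s=\min\{q,d\}$, and no norm gives a smaller order. These results determine the best distribution-free robust bounds that hold uniformly over the class. In particular, the original bound fails for the $\ell_\infty$-robust risk, however its dependence on $q$ is changed.

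## 1 Introduction

A common way to make a classifier more robust is to assemble it from parts that are well understood. The memory classifiers of Dutta et al. (2022) are an example. A similarity function assigns each input to one of $q$ prototypes, called *memories*, and each memory has its own classifier. Dutta et al. suggest that methods for robust training can be applied to these local classifiers. They also prove a generalization bound, valid for every memory classifier, in terms of the complexities of its parts. That bound concerns clean test data.

As a motivating example, fix $q=d$ memories in $\mathbb R^d$ and give each an affine classifier. On clean data, order $d^2$ samples make training and test errors uniformly close. For a single affine classifier, corruptions in a norm ball do not increase the VC dimension (Cullina et al., 2018). The router has no trainable parameters. One might therefore expect order $d^2$ samples to suffice under corruption as well. We show that order $d^3$ can be necessary, whichever norm is used. This leads to the following question:

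*What is the best robust generalization bound that holds for all memory classifiers?*

The extra complexity comes from the boundaries between clusters. A local classifier sees only the part of a corruption ball that lies in its own cell, so finding the worst corruption is a constrained optimization problem. We build cells for which this problem reads individual binary digits of the classifier's weights.

**Contributions:** All results are for Euclidean routing, affine local classifiers and worst-case memories.

1. We determine the robust VC dimension, up to absolute constants, for $\ell_1$, $\ell_2$ and $\ell_\infty$ corruptions.
2. We prove that the $\ell_2$ value is a lower bound for every norm. We also prove a lower bound of order $qd\min\{q,d\}$ for every $\ell_p$ norm with $p\notin\{2,\frac43,\frac65,\dots\}$.
3. We deduce limits on robust versions of the bound of Dutta et al., with the memories drawn from the training set as that bound requires.

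## 2 Overview

Fix a set $M$ of at most $q$ distinct memories $m_k\in\mathbb R^d$. We take the similarity to be a decreasing function of Euclidean distance. All similarity thresholds are zero, so no input is rejected.

**Step 1: Corruption.** An adversary moves the input $x$ to a point $z\in x+K$, where $K$ is the closed unit ball of a norm. Other radii are equivalent by scaling.

**Step 2: Memory Selection.** The point $z$ is sent to a nearest memory $m_k$. We write $P_k$ for the closed Voronoi cell of $m_k$.

**Step 3: Classification.** The prediction is the sign of an affine function $h_k(z)$.

### 2.1 Robust Generalization: Formal Analysis

For a training set $T$ of size $n$ that contains the memories, Dutta et al. state that with probability at least $1-\delta$,

$$
R(F)\le \hat R_T(F)+4q\Big[\frac{q(1+\log n)+\kappa}{\sqrt n}+\max_k\hat{\mathfrak R}_T(H_k)\Big]+C(n,q,\delta). \tag{1}
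$$

Here $R$ and $\hat R_T$ are the clean test and training errors, and $\hat{\mathfrak R}_T(H_k)$ is the Rademacher complexity of the $k$-th local class. The number $\kappa$ is a constant, $\delta\le 1/q$, and $C(n,q,\delta)=O(\delta^{-1}\sqrt{\log q\log n/n})$.

The *robust loss* of $F=(h_k)_k$ on $(x,y)\in\mathbb R^d\times\{\pm1\}$ is

$$
\ell_F(x,y)=I\big(y\,h_k(z)\le0\text{ for some }k\text{ and some }z\in(x+K)\cap P_k\big).
$$

Let $R_K(F)$ and $\hat R_K(F)$ be its population and training averages. The definition lets the adversary break routing ties. Our lower bounds hold under any tie rule, because every error they use occurs in the interior of a cell.

Let $V_K(q,d)$ be the supremum over $M$ of the VC dimension of $\{\ell_F\}$, where **only the local classifiers vary**. We write $V_p$ when $K$ is the $\ell_p$ ball. The symbols $\gtrsim$, $\lesssim$ and $\asymp$ hide absolute constants.

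**Theorem 2.1.** *Let $q\ge9$, $d\ge6$ and $s=\min\{q,d\}$.*

1. *For every norm, $V_K(q,d)\gtrsim qd\log q+qs^2\log(2q/s)$.*
2. *$V_2(q,d)\asymp qd\log q+qs^2\log(2q/s)$.*
3. *$V_1(q,d)\asymp V_\infty(q,d)\asymp qd\log\binom{q+d}{d}$.*
4. *If $1<p<\infty$ and $p/(p-1)$ is not an even integer, then $V_p(q,d)\gtrsim qds$.*

The tight orders are as follows.

| Corruption | $q\le d$ | $q\ge d$ |
|---|---|---|
| none | $qd$ | $qd$ |
| $\ell_2$ | $qd\log q+q^3$ | $qd^2\log(2q/d)$ |
| $\ell_1$ or $\ell_\infty$ | $q^2d\log(2d/q)$ | $qd^2\log(2q/d)$ |

**Corollary 2.2.** *Let $q\ge9$, $d\ge6$ and $V=V_K(q,d)$.*

*(a) Taking the supremum over fixed memory sets $M$ and distributions $\mathcal D$,*

$$
\sup_{M,\mathcal D}\ \mathbb E\sup_F\big[R_K(F)-\hat R_K(F)\big]\asymp\min\{1,\sqrt{V/n}\}.
$$

*(b) If $n\le V/9$, there is a distribution with the following property. With probability at least $1-qe^{-n/(10q)}-e^{-n/50}$, some classifier whose memories are all training points has $\hat R_K(F)\le1/5$ and $R_K(F)\ge4/5$.*

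Now replace the errors in (1) by robust errors. The Rademacher complexity of halfspaces is $O(\sqrt{d/n})$, and so is that of their robust loss class, which has VC dimension $d+1$ (Cullina et al., 2018). The following conclusions hold with either quantity in (1).

- **For $\ell_1$ and $\ell_\infty$, no dependence on $q$ makes (1) true.** Fix $q\ge 9$ and $\delta$, let $d\to\infty$, and take $n=\lfloor V/9\rfloor$. Then $d/n\to0$, so all the complexity terms vanish. By part (b), the gap is at least $3/5$ with probability tending to one.
- **For the norms in part 4, which include all $2<p<\infty$, the factor $4q$ on the Rademacher term cannot be replaced by $o(q)$.** Take $d=q^3$, $\delta=1/q$ and $n$ a small multiple of $q^5$. The Rademacher complexity is $O(1/q)$, the other terms vanish, and part (b) applies.
- **For $\ell_2$, a smaller dependence on $q$ suffices.** With fixed memories, the expected gap is $O\big(\sqrt{(qd\log q+q^3)/n}\big)$.

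Sections 3 and 4 prove the lower bounds. The Appendix proves the upper bounds and Corollary 2.2.

## 3 Building Hard Memory Classifiers

The construction has two parts. We first arrange the memories so that many cells imitate one given polyhedron. We then design a polytope on which one affine function stores many labels.

We repeatedly use the following *compactness principle*. Suppose the sets $Z_t$ lie in a fixed compact set, and all their limit points as $t\to0$ lie in $Z$. Then a continuous function that is positive on $Z$ is positive on $Z_t$ for small $t$. Each application involves finitely many functions and families of sets, so one value of $t$ serves for all.

### 3.1 Selecting memories

**Definition 3.1.** Let $L\subset\mathbb R^N$ be a norm ball. A polyhedron $P\subset\mathbb R^N$ *shatters* $x_1,\dots,x_D$ with respect to $L$ if, for every $\sigma\in\{0,1\}^D$, some affine function $h_\sigma$ is

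- positive on $(x_\alpha+L)\cap P$ whenever $\sigma_\alpha=0$, and
- negative somewhere on $(x_\alpha+L)\cap\operatorname{int}P$ whenever $\sigma_\alpha=1$.

**Lemma 3.2.** *Let $L$ be the projection of $K$ onto the first $N\le d-2$ coordinates. If a polyhedron given by $f$ inequalities shatters $D\ge1$ points with respect to $L$, then $V_K(f+g,d)\ge gD$ for every $g\ge1$.*

*Proof.* Translate so that $0\in\operatorname{int}P$. After removing redundant inequalities and rescaling the others,
$$P=\{z:2\langle c_j,z\rangle\le\|c_j\|_2^2\text{ for all }j\}$$
for at most $f$ distinct nonzero vectors $c_j$.

Write points of $\mathbb R^d$ as $(z,v)$, and choose distinct unit vectors $e_1,\dots,e_g\in\mathbb R^{d-N}$. Place *wall* memories at $(c_j,0)$, each with the constant classifier $+1$. Place *working* memories at $(0,\rho e_k)$. The examples are the $gD$ points $(x_\alpha,Re_k)$, all labeled $+1$.

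Take $R$ so large that $\langle v,e_k\rangle>\langle v,e_l\rangle$ for all $l\neq k$ throughout $(x_\alpha,Re_k)+K$. For every $\rho>0$, this ball meets no working cell other than the $k$-th. A point of the ball lies in that cell exactly when
$$
2\langle c_j,z\rangle-\|c_j\|_2^2\le2\rho\langle v,e_k\rangle-\rho^2\quad\text{for all }j.
$$
The right side tends to zero uniformly on the ball as $\rho\to0$.

Give working memory $k$ the classifier $(z,v)\mapsto h_{\sigma^k}(z)$, for an arbitrary $\sigma^k\in\{0,1\}^D$, and let $\rho$ be small. If $\sigma^k_\alpha=0$, the compactness principle gives loss zero. If $\sigma_\alpha^k=1$, the negative point in $(x_\alpha+L)\cap\operatorname{int}P$ lifts to a point of the ball that satisfies all the inequalities strictly, so the loss is one. ∎

### 3.2 Storing labels in a classifier

Fix positive integers $a,r,b$. Put $B=2^{b+1}-1$ and $\chi(t)=t-t^2$. We will store $rb$ bits in each of $a$ real numbers.

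**The polytope.** There are stages $0,1,\dots,r$. A state of a stage is a pair $(\iota,c)$, and we call $\iota$ its *tag*.

- At stage $0$, the states are $[a]\times\{0,1\}$, where $[a]=\{1,\dots,a\}$.
- At each later stage, the states are the integer pairs with $0\le\iota\le b$ and $0\le c\le B$ such that either $\iota=0$, or the coefficient of $2^\iota$ in the binary expansion of $c$ is one. There are at most $2\cdot4^b$ of them.

Let $\mu=(\mu_0,\dots,\mu_r)$ consist of one probability vector on the states of each stage. Define the linear functions
$$
u_j=\mathbb E_{\mu_j}[c\bmod 2],\qquad t_j=\mathbb E_{\mu_j}[c/B],\qquad \phi_j=\mathbb E_{\mu_j}[\chi(c/B)],\qquad \Phi=\sum_{j=1}^rB^{2-2j}\phi_j,
$$
and let
$$Q=\{\mu:\ t_j=u_{j-1}\text{ for }j=1,\dots,r\}.$$

**The queries.** A query is a triple $\alpha=(i,j,\beta)\in[a]\times[r]\times[b]$. It prescribes the tags $n_0=i$, $n_j=\beta$, and $n_l=0$ at all other stages. Let $Q_\alpha\subset Q$ be the set where each stage has its prescribed tag with probability one. Equivalently, $Q_\alpha$ is the fiber in $Q$ of the linear map
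$$
\Theta(\mu)=\big(\mathbb E_{\mu_l}\iota,\ \mathbb E_{\mu_l}\iota^2\big)_{l=0}^r
$$
over $(n_l,n_l^2)_l$.

**The classifiers.** For $\tau\in[0,1]^a$, define the linear function
$$G_\tau(\mu)=\mathbb E_{\mu_0}(\tau_\iota-c)^2-\Phi(\mu).$$

**Lemma 3.3.** *Every $Q_\alpha$ is nonempty. There is $\gamma>0$ such that, for every $\sigma\in\{0,1\}^{a\times r\times b}$, some $\tau\in[0,1]^a$ makes $\min_{Q_\alpha}(G_\tau-\gamma)$ negative when $\sigma_\alpha=1$ and positive when $\sigma_\alpha=0$.*

*Proof.* For $l\ge1$, let $c,c'$ be independent draws from stage $l$, and put
$$
\Delta_l=\operatorname{Var}(c)-\operatorname{Var}(c\bmod2)=\tfrac12\,\mathbb E\big[(c-c')^2-(c\bmod2-c'\bmod2)^2\big].
$$
Thus $\Delta_l\ge0$, with equality exactly when $c$ is supported within two consecutive integers. Since $\operatorname{Var}(c\bmod 2)=\chi(u_l)$, on $Q$ we have
$$
\chi(u_{l-1})-\phi_l=\chi(t_l)-\phi_l=B^{-2}\operatorname{Var}(c)=B^{-2}\big(\chi(u_l)+\Delta_l\big).
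$$
Multiply by $B^{2-2l}$ and sum over $l$. On $Q_\alpha$ with $\alpha=(i,j,\beta)$, we also have $\mathbb E_{\mu_0}(\tau_\iota-c)^2=(\tau_i-u_0)^2+\chi(u_0)$. Therefore
$$
G_\tau=(\tau_i-u_0)^2+\sum_{l=1}^rB^{-2l}\Delta_l+B^{-2r}\chi(u_r)\quad\text{on }Q_\alpha, \tag{2}
$$
and every term is nonnegative.

Given $\sigma$, define the even integers $c_{il}=\sum_{\beta=1}^b\sigma_{il\beta}2^\beta\le B-1$. Put
$$\tau_{ir}=0,\qquad \tau_{i,l-1}=(c_{il}+\tau_{il})/B,\qquad \tau_i=\tau_{i0}.$$
All the $\tau_{il}$ lie in $[0,1)$.

Suppose (2) vanishes at some $\mu\in Q_\alpha$. Then $u_0=\tau_{i0}$. If $u_{l-1}=\tau_{i,l-1}$, the mean of $c$ at stage $l$ is $c_{il}+\tau_{il}$. Since $\Delta_l=0$, this forces
$$
\Pr(c=c_{il})=1-\tau_{il}>0,\qquad\Pr(c=c_{il}+1)=\tau_{il}. \tag{3}
$$
Hence $u_l=\tau_{il}$, and by induction (3) holds for all $l\ge1$. At stage $j$, the pair $(\beta,c_{ij})$ must then be a state, so $\sigma_\alpha=1$.

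Conversely, let $\sigma_\alpha=1$. Then $(\beta,c_{ij})$ and $(\beta,c_{ij}+1)$ are both states. The prescribed tags, the choice $u_0=\tau_i$ and the laws (3) define a point of $Q_\alpha$ at which (2) vanishes. In particular $Q_\alpha$, which does not depend on $\sigma$, is nonempty.

By compactness, $\min_{Q_\alpha}G_\tau$ is positive when $\sigma_\alpha=0$. Let $\gamma$ be half the smallest of these finitely many positive minima. ∎

## 4 Lower Bounds for Corruption Models

It remains to make a corruption ball select the set $Q_\alpha$.

### 4.1 Case Study: An Arbitrary Norm

We prove part 1 of Theorem 2.1, one term at a time.

**The term $qd\log q$.** Csikós et al. (2019) prove that unions of $q\ge2$ halfspaces in $\mathbb R^N$, $N\ge4$, have VC dimension $\Omega(Nq\log q)$.

Place the memories at $(0,e_k)\in\mathbb R^{d-2}\times\mathbb R^2$, for distinct unit vectors $e_k$. Let $h_k(z,v)=\langle w_k,z\rangle+b_k$. The ball around $(x,0)$ meets $P_k$ in $(x,0)+(K\cap P_k)$. The minimum of $h_k$ there is $\langle w_k,x\rangle+b_k$ plus a constant independent of $x$. On the examples $((x,0),+1)$, the robust loss therefore realizes every union of $q$ closed halfspaces in $\mathbb R^{d-2}$.

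On a finite set we can keep these minima nonzero. Since $K\cap P_k$ is the closure of its interior, errors then occur in the interiors of cells.

**The term $qs^2\log(2q/s)$.** For each $j\ge1$, replace $\mu_j$ by the five numbers $(\mathbb E\iota,\mathbb E\iota^2,t_j,u_j,\phi_j)$. Let $Q'$ and $Q'_\alpha$ be the images of $Q$ and $Q_\alpha$. Both $\Theta$ and $G_\tau$ factor through this map. Write $h_\sigma=G_\tau-\gamma$ for the functions of Lemma 3.3.

The five numbers range over a polytope in $\mathbb R^5$ with at most $2\cdot4^b$ vertices, and hence at most $(2\cdot4^b)^5$ facets. The set $Q'$ is an affine section of the product of $r$ such polytopes and a simplex. Its dimension $N$ and its number of facets $f$ therefore satisfy
$$
N\le2a+5r,\qquad f\le2a+r\,2^{10b+5}. \tag{4}
$$

Choose affine coordinates $(\xi,\zeta)\in\mathbb R^N$ on the affine hull of $Q'$ so that the fibers of $\Theta$ are the sets where $\xi$ is constant. Then $Q'_\alpha=Q'\cap\{\xi=\xi_\alpha\}$ for some $\xi_\alpha$. The quantity $\sum_l\mathbb E_{\mu_l}(\iota-n_l)^2$ is an affine function of $\xi$. It is nonnegative on $Q'$ and vanishes there exactly on $Q'_\alpha$. So some linear function $\pi_\alpha(\xi)$ attains its maximum over $Q'$ exactly on $Q'_\alpha$.

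Assume $N\le d-2$, and let $L$ be the projection of $K$ onto $\mathbb R^N$. Let $k_\alpha$ minimize $\pi_\alpha$ over $\{\xi:(\xi,0)\in L\}$. For $\eta,\varepsilon\in(0,1)$, put
$$
x_\alpha=(\xi_\alpha-(1-\eta)k_\alpha,\ 0),\qquad P=\{(\xi,\varepsilon\zeta):(\xi,\zeta)\in Q'\}.
$$
We check that $P$ shatters the points $x_\alpha$, using the functions $(\xi,\zeta')\mapsto h_\sigma(\xi,\zeta'/\varepsilon)$.

Let $\sigma_\alpha=0$. If $(\xi,0)\in x_\alpha+L$, then $\pi_\alpha(\xi)\ge\pi_\alpha(\xi_\alpha)+\eta\,\pi_\alpha(k_\alpha)$. For small $\eta$, the compactness principle shows that $h_\sigma>0$ on
$$\{(\xi,\zeta)\in Q':(\xi,0)\in x_\alpha+L\}.$$
Fix such an $\eta$. For small $\varepsilon$, the same principle gives $h_\sigma>0$ on $\{(\xi,\zeta)\in Q':(\xi,\varepsilon\zeta)\in x_\alpha+L\}$, as required.

Let $\sigma_\alpha=1$, and take $(\xi_\alpha,\zeta)\in Q'_\alpha$ with $h_\sigma<0$. The point $(\xi_\alpha,0)$ is interior to $x_\alpha+L$, and so is $(\xi_\alpha,\varepsilon\zeta)$ for small $\varepsilon$. A small move into $\operatorname{int}P$ gives the required negative point.

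If $s\ge2^{17}$, choose
$$a=r=\lfloor2^{-17}s\rfloor,\qquad b=1+\lfloor\tfrac1{10}\log_2(q/s)\rfloor.$$
By (4), $N\le d-2$ and $f\le q/2$. Lemma 3.2 gives
$$V_K(q,d)\ge\lfloor q/2\rfloor\, arb\gtrsim qs^2\log(2q/s).$$
If $s<2^{17}$, this term is $O(qd\log q)$ and the first bound suffices. This proves part 1. ∎

### 4.2 Case Study: The $\ell_1$ and $\ell_\infty$ Norms

When $d$ is much larger than $q$, we cannot spend a memory on each of the inequalities $\mu\ge0$. The corruption ball will enforce them instead. We first show that spare coordinates let each example choose its own right-hand side and its own offset.

**Lemma 4.1.** *Let $1\le p\le\infty$, and let $A$ be a matrix with $f$ rows. For $\alpha\in[D]$, fix $i(\alpha)\in[a]$ and suppose that*
$$Z_\alpha=\{(z,\mu)\in\mathbb R^N\times\mathbb R^{N'}:\|z\|_p\le1,\ A(z,\mu)\le e_\alpha\}$$
*is nonempty and bounded. Suppose that for each $\sigma\in\{0,1\}^D$ there are an affine $h_\sigma$ and a vector $o_\sigma\in\mathbb R^a$ such that $o_{\sigma,i(\alpha)}+\min_{Z_\alpha}h_\sigma$ is negative when $\sigma_\alpha=1$ and positive when $\sigma_\alpha=0$. If $N+N'+f+a+2\le d$, then $V_p(f+g,d)\ge gD$ for all $g\ge1$.*

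*Proof.* Use coordinates $(z,\mu',v,v')\in\mathbb R^{N+N'+f+a}$. Let $\mathbf 1$ be the all-ones vector and $\mathbf 1_i$ the $i$-th basis vector. For small $\eta>0$, take
$$
P=\{A(z,\mu'/\eta)\le\eta v+\sqrt\eta\,\mathbf 1\},\qquad x_\alpha=(0,\ 0,\ e_\alpha/\eta,\ \mathbf 1_{i(\alpha)}/\eta),
$$
and the classifiers $h_\sigma(z,\mu'/\eta)+\eta\langle o_\sigma,v'\rangle$.

On the unit $\ell_p$ ball around $x_\alpha$, the second term is $o_{\sigma,i(\alpha)}+O(\eta)$. Points of $P$ in this ball satisfy $\|z\|_p\le1$ and $A(z,\mu'/\eta)\le e_\alpha+(\eta+\sqrt\eta)\mathbf 1$. These relaxations of $Z_\alpha$ have the same recession cone as $Z_\alpha$, so they are compact, and they decrease to $Z_\alpha$. The compactness principle handles $\sigma_\alpha=0$.

For $\sigma_\alpha=1$, take a minimizer $(z,\mu)\in Z_\alpha$. For small $\eta$, the point
$$x_\alpha+\big((1-\eta\|\mu\|_p)z,\ \eta\mu,\ 0,\ 0\big)$$
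lies in the ball and has a negative classifier value. It satisfies each inequality of $P$ with slack at least $\sqrt\eta-O(\eta)>0$. Now apply Lemma 3.2. ∎

**Proof of the lower bound in part 3.** We use the standard estimate
$$\log\binom{q+d}{d}\asymp s\log\frac{2\max\{q,d\}}{s}. \tag{5}$$
For $d<4q$, the claim follows from part 1 and (5). For $d\ge4q$, take
$$r=g=\lfloor q/9\rfloor,\qquad a=\lfloor d/8\rfloor,\qquad b=\lfloor\log_4(d/q)\rfloor.$$

The set $Q_\alpha$ is defined by $\mu\ge0$ and $4r+3$ linear equations. These are $r+1$ normalizations, $r$ links between stages, and $2r+2$ tag moments. Only the right-hand sides depend on $\alpha$. A system of $k$ equations is equivalent to $k+1$ inequalities: bound each left side above and their sum below. So $f=4r+4\le8r$ inequalities express the equations.

For $p=\infty$, substitute $\mu=(z+\mathbf 1)/2$. Then $\|z\|_\infty\le1$ says that the entries of $\mu$ lie in $[0,1]$. For $p=1$, substitute $\mu=(r+1)z$. The normalizations make the entries of $z$ sum to one, so $\|z\|_1\le1$ is equivalent to $\mu\ge0$. In both cases the resulting set $Z_\alpha$ is an affine copy of $Q_\alpha$.

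Apply Lemma 4.1 with $N'=0$, zero offsets and the functions of Lemma 3.3. We have $f+g\le q$, and the dimension needed is at most
$$
(2a+2r4^b)+8r+a+2\le\tfrac38d+\tfrac29d+\tfrac{10}{36}d<d.
$$
Thus $V_p(q,d)\ge r^2ab\gtrsim q^2d\log(d/q)$, which is the claim by (5). ∎

### 4.3 Case Study: Other $\ell_p$ Norms

We prove part 4. Let $p'=p/(p-1)$. Part 1 covers $d<4q$ and $q<21$, so assume otherwise. Put $a=\lfloor d/8\rfloor$ and $r=g=\lfloor q/21\rfloor$. The ball now has no flat faces. We store the numbers $\tau_i$ in the slopes of an optimal value function instead.

**Controlling the slopes.** Let $U:\mathbb R^a\times\mathbb R^a\to\mathbb R^2$ sum the coordinates of each block. For $\omega\in\mathbb R^a$ and $\xi,\lambda\in\mathbb R^2$, define
$$
w(\omega)=\big((l+\omega_l)_{l\in[a]},\ (l-\omega_l)_{l\in[a]}\big),\qquad \varphi(\lambda,\omega)=\|w(\omega)-U^\top\lambda\|_{p'},
$$
$$
\Gamma(\xi,\omega)=\min\{\langle w(\omega),z\rangle:\|z\|_p\le1,\ Uz=\xi\}.
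$$

The functions $t\mapsto|l-t|^{p'-2}$, $l\in[a]$, are linearly independent on $\mathbb R\setminus[a]$. Indeed, since $p'$ is not an even integer, the $l$-th has no $C^\infty$ extension across $t=l$, while all the others do. Choose $\nu_1,\dots,\nu_a\notin[a]$ so that the matrix $\big(|l-\nu_i|^{p'-2}\big)_{i,l}$ is invertible.

At a vector with no zero coordinate, the $\ell_{p'}$ norm is smooth. Its Hessian there is positive semidefinite, with kernel spanned by that vector. The vector $w(0)-U^\top(\nu_i,\nu_i)$ has no zero coordinate and lies outside the range of $U^\top$. So $\nabla^2_\lambda\varphi$ is positive definite at $((\nu_i,\nu_i),0)$.

Let $\xi_i=\nabla_\lambda\varphi((\nu_i,\nu_i),0)$. Its two coordinates are equal by symmetry. By the implicit function theorem, $\nabla_\lambda\varphi(\lambda,\omega)=\xi$ has a smooth solution $\lambda=\Lambda^i(\xi,\omega)$ near $(\xi_i,0)$, with $\Lambda^i(\xi_i,0)=(\nu_i,\nu_i)$.

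For every $z$ feasible in the definition of $\Gamma(\xi,\omega)$, Hölder's inequality gives
$$\langle w(\omega),z\rangle\ge\langle\Lambda^i,\xi\rangle-\varphi(\Lambda^i,\omega).$$
Equality holds when $-z$ is the gradient of the $\ell_{p'}$ norm at $w(\omega)-U^\top\Lambda^i$. This $z$ is feasible, since $\|z\|_p=1$ and $Uz=\nabla_\lambda\varphi=\xi$. Hence $\Gamma$ is smooth near $(\xi_i,0)$, with $\nabla_\xi\Gamma=\Lambda^i$.

Let $S_i(\omega)=\Lambda^i_1(\xi_i,\omega)-\Lambda^i_2(\xi_i,\omega)$. This is the slope of $\Gamma$ at $\xi_i$ in direction $(1,-1)$, and $S_i(0)=0$. With $\psi(t)=\operatorname{sign}(t)|t|^{p'-1}$, the equality of the two coordinates of $\xi_i$ reads
$$
\sum_l\psi(l+\omega_l-\Lambda^i_1)=\sum_l\psi(l-\omega_l-\Lambda^i_2).
$$
Differentiating at $\omega=0$ gives
$$
\frac{\partial S_i}{\partial\omega_l}(0)=\frac{2|l-\nu_i|^{p'-2}}{\sum_k|k-\nu_i|^{p'-2}}.
$$
This matrix is invertible. By the inverse function theorem, there is $\rho>0$ such that $S(\omega)=-2\rho\tau$ has a solution for every $\tau\in[0,1]^a$, within the neighborhoods above.

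**Reading the labels.** Use Lemma 3.3 with parameters $(1,r,1)$. Its query sets are $Q_1,\dots,Q_r$, and for scalar $\tau$ we have $G_\tau=\tau^2+(1-2\tau)u_0-\Phi$. For $(i,j)\in[a]\times[r]$, put
$$
Z_{ij}=\{(z,\mu):\|z\|_p\le1,\ \mu\in Q_j,\ Uz=\xi_i+\varepsilon u_0(\mu)(1,-1)\}.
$$
These sets are bounded, and they are nonempty for small $\varepsilon$.

Given $\sigma\in\{0,1\}^{a\times r}$, let $\tau_i$ encode its $i$-th row as in Lemma 3.3. Solve $S(\omega)=-2\rho\tau$, and set
$$
h_\sigma=\langle w(\omega),z\rangle+\varepsilon\rho(u_0-\Phi-\gamma),\qquad o_{\sigma,i}=\varepsilon\rho\tau_i^2-\Gamma(\xi_i,\omega).
$$
Minimizing first over $z$ and expanding $\Gamma$ at $\xi_i$ gives
$$
o_{\sigma,i}+\min_{Z_{ij}}h_\sigma=\varepsilon\rho\min_{Q_j}(G_{\tau_i}-\gamma)+O(\varepsilon^2).
$$
For small $\varepsilon$, this has the required sign for all $\sigma$, $i$ and $j$.

In Lemma 4.1 we have $N=2a$, $N'\le2+8r$ and $f\le N'+4r+6\le20r$. So $f+g\le q$, and the dimension needed is at most $3a+32r\le d$. Hence $V_p(q,d)\ge r^2a\gtrsim q^2d$. ∎

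## 5 Related Work

Cullina et al. (2018) introduced the adversarial VC dimension and computed it for halfspaces. They also showed that it can be arbitrarily larger than the clean VC dimension for suitably chosen classes. Montasser et al. (2019) gave a related separation, as did Filmus et al. (2026) in the strategic setting. Sundaram et al. (2021) obtained infinite strategic VC dimension for halfspaces when the norm varies with the example. Here the norm is fixed, each local class has robust dimension $d+1$, and the growth is caused by a fixed partition.

Gunn and Kuncheva (2019) and Anthony (2026) study the clean VC dimension of nearest-prototype rules with movable prototypes. Our wall memories use the reflection construction described by Gunn and Kuncheva. The best lower bound for our class that we can obtain from earlier work is $\Omega(qd\log q)$, by the reduction to Csikós et al. (2019) in Section 4.1. At $q=d$, Theorem 2.1 raises this from $d^2\log d$ to $d^3$ for every norm.

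Storing labels in the digits of weights is the bit-extraction method of Bartlett et al. (1998, 2019). Our upper bounds follow their approach of partitioning the parameter space before counting signs. Identity (2) is a distributional, base-$B$ version of the sawtooth expansion of the square used by Yarotsky (2017). Small linear programs with exponentially complex projections appear in Amenta and Ziegler (1999) and in Ben-Tal and Nemirovski (2001). What we add is the tagged polytope, which answers $arb$ queries, and its realization through norm balls and fixed Voronoi cells.

## 6 Discussion

Robust generalization guarantees for local classifiers do not simply add up under routing. Under $\ell_1$ or $\ell_\infty$ corruptions, a fixed router can multiply their total dimension by a factor of order $\log\binom{q+d}{d}$, and by no more. The lower bounds also apply to any local class that contains the affine functions.

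Our results concern guarantees that, like (1), hold for every classifier in the class. A particular learner can do better. If the memories are fixed and some classifier has zero robust risk, minimizing the parameter norm subject to unit robust margins is a convex program in $q(d+1)$ variables. The bound of Calafiore and Campi (2005) then gives expected robust risk at most $q(d+1)/(n+1)$. A guarantee of that order must therefore use the training rule or further assumptions.

Our constructions use very small margins and specially placed memories. We do not claim that a clustering algorithm would select them. We also leave open the exact order of $V_p$ for $p\notin\{1,2,\infty\}$.

## A Appendix

**Definitions and notations.** The letter $C$ denotes an absolute constant that may change between uses. We use Warren's theorem in the form given by Goldberg and Jerrum (1995): $k\ge v$ polynomials of degree at most $\Delta\ge1$ in $v$ real variables have at most $(8e\Delta k/v)^v$ sign vectors in $\{-,0,+\}^k$.

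Fix $M$ and $n$ shattered examples. We may assume $n\ge qd$, and we write $n=\lambda qd$. The robust loss is the maximum of at most $q$ *cell losses*, each depending on one affine function. If each cell loss has at most $\mathcal N$ patterns on the examples, then $2^n\le\mathcal N^q$, so
$$\lambda d\log2\le\log\mathcal N. \tag{6}$$
Below we fix one cell $P$, with classifier $h(z)=\langle w,z\rangle+w_0$. Examples whose ball misses $P$ have cell loss zero and can be ignored.

### A.1 Upper bound for $\ell_1$ and $\ell_\infty$

In both cases $K=W\tilde K$, where $W$ is linear and $\tilde K\subset\mathbb R^N$, $N\le2d$, is a polytope with at most $N+1$ facet normals up to sign. For $\ell_\infty$, take the cube itself. For $\ell_1$, take the simplex $\{u\in\mathbb R^{2d}:u\ge0,\ \sum_l u_l\le1\}$ and $W(u^+,u^-)=u^+-u^-$.

The polytope $Z_x=\{u\in\tilde K:x+Wu\in P\}$ is defined by inequalities whose normals come, up to sign, from a list of at most $N+q$ vectors. This list does not depend on $x$. Each edge of $Z_x$ is orthogonal to $N-1$ linearly independent vectors of the list. So the edges of all the $Z_x$ together have at most $E=\binom{2d+q}{q+1}$ directions.

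The signs of $\langle w,Wu\rangle$ over these directions $u$ have at most $(8eE)^d$ patterns. A vertex minimizes a linear function exactly when no incident edge decreases it. Each pattern therefore determines, for every example $(x,y)$, a vertex of $Z_x$ that minimizes $y\,h(x+Wu)$.

Once these vertices are fixed, the cell losses are determined by the signs of at most $n$ linear forms in $(w,w_0)$. Hence
$$\mathcal N\le(8eE)^d\,(8en/d)^{d+1}.$$
By (6), $\lambda\lesssim\log E+\log q+\log\lambda$. Using (5), we get $\lambda\lesssim\log E+\log q\lesssim\log\binom{q+d}{d}$. This completes part 3 of Theorem 2.1. ∎

### A.2 Upper bound for $\ell_2$

Choose an $s$-dimensional subspace that contains all differences of memories. Split vectors orthogonally as $z=(z',z'')$, with $z'$ in this subspace. Then $P=P'\times\mathbb R^{d-s}$, and minimizing first over $z''$ gives
$$
\min_{(x+K)\cap P}y\,h=y(\langle w'',x''\rangle+w_0)+\min_{\zeta\in Z}\langle\theta,\zeta\rangle,\qquad\theta=(yw',\|w''\|_2). \tag{7}
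$$
Here $Z=\mathcal B\cap(P'\times\mathbb R)$, and $\mathcal B\subset\mathbb R^{s+1}$ is the Euclidean unit ball around $(x',0)$. The last term of (7) depends on only $s+1$ parameters.

**Candidate minimizers.** Consider the flats obtained by intersecting at most $s$ bounding hyperplanes of $P'\times\mathbb R$, including the whole space. There are at most $J=(eq/s)^s$ of them.

For each such flat $A$ that meets $Z$, the set $A\cap\mathcal B$ is a ball in $A$, with center $c_A$ and radius $r_A\ge0$. Let $\Pi_A$ be the orthogonal projection onto the direction space of $A$. If $\Pi_A\theta\neq0$, put
$$\zeta_A=c_A-r_A\,\Pi_A\theta/\|\Pi_A\theta\|_2.$$
Otherwise, let $\zeta_A$ be a fixed point of $A\cap Z$. In both cases,
$$\langle\theta,\zeta_A\rangle=\langle\theta,c_A\rangle-r_A\|\Pi_A\theta\|_2. \tag{8}$$

Some $\zeta_A$ is a minimizer over $Z$. To see this, take any minimizer $\zeta^*$, and let $A$ be the intersection of the hyperplanes tight at $\zeta^*$. Their normals span at most $s$ dimensions, so $A$ is one of our flats. The point $\zeta^*$ is a local, and hence global, minimizer on $A\cap\mathcal B$. If $\Pi_A\theta\ne0$, that minimizer is unique and equals $\zeta_A$. Otherwise $\zeta_A\in Z$ has the same value as $\zeta^*$.

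**Counting.** A minimizing flat is determined by testing whether $\Pi_A\theta=0$, testing the at most $q$ inequalities of $P'\times\mathbb R$ at each $\zeta_A$, and comparing the values (8) in pairs.

After clearing denominators, each test asks for the sign of an expression $L_0+c_1\sqrt{L_1}+c_2\sqrt{L_2}$. Here $L_0$ is linear in $\theta$, and $L_1,L_2$ are nonnegative quadratic forms. Squaring twice shows that this sign is determined by the signs of $O(1)$ polynomials of degree at most four.

Over all examples, we obtain $O(nqJ^2)$ polynomials in the $s+1$ variables $(w',\|w''\|_2)$. So there are at most $(CnqJ^2)^{s+1}$ assignments of minimizing flats to consider. Given an assignment, (7) and (8) show that the cell losses are determined by $O(n)$ polynomials of degree at most two in the $d+2$ variables $(w,w_0,\|w''\|_2)$. Thus
$$\mathcal N\le(CnqJ^2)^{s+1}(Cn/d)^{d+2}.$$

We have $s\le d$ and $s\log d=s\log s+s\log(d/s)\le d\log q+d$. Inequality (6) then gives
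$$
\lambda\lesssim\log q+\log\lambda+\frac{s^2}{d}\log\frac{2q}{s}.
$$
Absorbing $\log\lambda$ into the left side yields $n\lesssim qd\log q+qs^2\log(2q/s)$. Together with part 1, this proves part 2 of Theorem 2.1. ∎

### A.3 Generalization properties

We prove Corollary 2.2.

(a) A $\{0,1\}$-valued class of VC dimension at most $V$ has expected uniform deviation at most $C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23).

For the lower bound, let $\mathcal D$ be uniform on $k=\min\{V,2n\}\ge2$ shattered examples. Then $\sup_F[R_K(F)-\hat R_K(F)]$ is the total variation distance between $\mathcal D$ and the empirical distribution. Its expectation is
$$\frac{k}{2n}\,\mathbb E\,|\mathrm{Bin}(n,1/k)-n/k|\gtrsim\sqrt{k/n},$$
because $n/k\ge1/2$.

(b) Fix a memory set that shatters $9n$ examples. With probability $1/10$, draw a uniformly random memory and label it $+1$. Otherwise, draw a uniformly random shattered example.

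The probability that some memory is missing from the training set is at most $qe^{-n/(10q)}$. By Hoeffding's inequality, the probability that more than $n/5$ draws are of the first kind is at most $e^{-n/50}$.

Outside these events, choose $F$ with loss zero on the shattered examples that were drawn and loss one on the remaining shattered examples. Then $\hat R_K(F)\le1/5$ and $R_K(F)\ge\frac9{10}\cdot\frac89=\frac45$. ∎
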